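\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathsf{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\ns}[1]{\lVert#1\rVert_\star}
\newcommand{\nw}[1]{\lVert#1\rVert_{\mathrm w}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\id}{\mathbf{I}}
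\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSig}{\mathbf{\Sigma}}\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\Oracle}{\mathsf{Oracle}}
\newcommand{\Descend}{\mathsf{Descend}}
\newcommand{\Correct}{\mathsf{Correct}}

\title{Streaming PCA with Precision Independent of the Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

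\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for low-precision streaming PCA require a number of bits per coordinate that grows with the logarithm of the inverse eigengap. We show that this dependence can be removed. Let $\kappa=\lambda_1/(\lambda_1-\lambda_2)$ and let $\V$ be the matrix variance of a sample. For every fixed $\gamma>0$, we give a one-pass algorithm that estimates the leading eigenvector to $\sin^2$ error $\epsilon$ from $\tilde O\big(\kappa^{\gamma}(\V+\lambda_1^2)/((\lambda_1-\lambda_2)^2\epsilon)\big)$ samples. Its entire state has $O(d\log(1/\epsilon))$ bits plus a polylogarithmic term, and $\Omega(d\log(1/\epsilon))$ bits are needed just to write down the answer. No assumption is made on the rest of the spectrum. More generally, $O(\beta)$ further bits per coordinate give a sample overhead of $\kappa^{O(1/\beta)}$. The main tool is a streaming solver for ill-conditioned linear systems that splits the problem into many small, moderately conditioned systems and solves each one without bias.
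\end{abstract}

\section{Introduction}

A rule of thumb in numerical computation is that a problem with condition number $\kappa$ costs about $\log\kappa$ bits of precision beyond those wanted in the answer. Guarantees for low-precision optimization \cite{halp} and mixed-precision iterative refinement \cite{ch} follow this rule. As training moves to very short number formats, it matters whether the rule describes the problems or only the algorithms used on them. We study this question for the leading eigenvector of a data stream.

\paragraph{Principal Component Analysis.} We observe independent vectors $\bX_i\in\R^d$ with second moment $\bSig$, and want the top eigenvector $\vv_1$ of $\bSig$ to $\sin^2$ error $\epsilon$. Write $\Delta=\lambda_1-\lambda_2$ and $\kappa=\lambda_1/\Delta$. Oja's algorithm \cite{oja} stores $O(d)$ real numbers and needs $\tilde O(\V/(\Delta^2\epsilon)+\kappa)$ samples, where $\V$ is the matrix variance. The first term is optimal up to logarithms \cite{jain,al,gkty}.

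Dasgupta, Kumar, Pandey and Sarkar \cite{dkps} asked how many bits these numbers need. They analyzed Oja's algorithm with stochastic rounding to a $\beta$-bit grid. Their best bound, for batched updates on a logarithmic grid, has a quantization term of order $(\beta^2+\log^2d)\log n/(4^\beta\Delta^2)$ after $n$ samples. It is below $\epsilon$ only when
\[
\beta\ \ge\ \tfrac12\log_2(1/\epsilon)+\log_2(1/\Delta)+\log_2\log d-O(1).
\]
Their lower bounds measure how well the grid can represent $\vv_1$, so they do not involve $\Delta$. When $\epsilon$ is constant and the gap is polynomially small, the answer has $O(d)$ bits and the algorithm uses $\Omega(d\log d)$.

A heuristic calculation suggests that the gap term is not an artifact of the analysis. Suppose half of the eigenvalues equal $\lambda_2$ and the rest are spread over all scales below it. A power step shrinks the first half, relative to $\vv_1$, by a factor $1-O(1/\kappa)$. Rounding puts a fraction of about $4^{-\beta}$ of the squared norm back into those directions. The two effects balance at error $\kappa4^{-\beta}$, however large the batches are. We show that a different algorithm avoids this balance.

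\paragraph{Our Contributions.}
\begin{enumerate}
\item For every $\beta\ge1$, we solve streaming PCA with
\[
O\big((\beta+\log(1/\epsilon))\,d\big)+\mathrm{polylog}\ \text{ bits}
\qquad\text{and}\qquad
\tilde O\Big(\kappa^{O(1/\beta)}\,\frac{\V+\lambda_1^2}{\Delta^2\epsilon}\Big)\ \text{ samples}
\]
(Theorem~\ref{thm:pca}). The bit count includes all accumulators, counters and random seeds. The guarantee also holds in the gap-free form.
\item With $\beta$ a large constant, the memory matches the size of the answer up to a constant factor, and the sample overhead is an arbitrarily small power of $\kappa$ (Corollary~\ref{cor:main}). To our knowledge, no earlier algorithm handles general spectra with $o(\log\kappa)$ bits per coordinate and a number of samples polynomial in $d$ and $1/\Delta$.
\item We prove the same tradeoff for solving a positive definite linear system whose matrix is seen only through noisy samples (Theorem~\ref{thm:solver}).
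\end{enumerate}

Section~\ref{sec:setup} fixes the model and the quantizer. Section~\ref{sec:main} gives the algorithm and the results, and Section~\ref{sec:tech} explains the proof. Complete proofs and further related work are in the appendix.

\section{Problem Setup and Preliminaries}\label{sec:setup}

Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. The notations $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O$ also hides logarithmic factors. Powers of two may have negative exponents.

\begin{assumption}\label{ass}
The samples $\bA_1,\bA_2,\dots$ are iid symmetric $d\times d$ matrices with $\|\bA_i\|\le1$, $\E\bA_i=\bSig\succeq0$ and $\|\E(\bA_i-\bSig)^2\|\le\V$ for a known $\V\le1$. The eigenvalues of $\bSig$ are $\lambda_1\ge\dots\ge\lambda_d$.
\end{assumption}

Taking $\bA_i=\bX_i\bX_i^\top$ covers the setting of \cite{dkps}, whose variance parameter $\E\|\bA_i-\bSig\|^2$ is at least $\|\E(\bA_i-\bSig)^2\|$.

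The PCA algorithm is given $L\in[\lambda_1,1]$, a resolution $\Delta\in(0,L]$ and a target $\epsilon\in(0,1/2]$. From now on $\kappa=L/\Delta$. Let $\bP$ project onto the eigenvectors with eigenvalue at most $\lambda_1-\Delta$, and put
\[
\err(\vw)=\|\bP\vw\|^2/\|\vw\|^2 .
\]
If $\lambda_1-\lambda_2\ge\Delta$, then $\err(\vw)=\sin^2(\vw,\vv_1)$.

An algorithm \emph{uses $S$ bits} if everything it carries from one sample to the next fits in $S$ bits, and its output is computed from its last state. As is usual for memory-bounded estimation (see, e.g., \cite{wwd}), it may flip fresh coins, and scratch space within a single update is not charged.

\subsection{Quantization and Rounding}

Let $\vx\in\R^r$ be nonzero and $\delta\in(0,1]$. Let $s$ be the largest power of two not exceeding $\delta\|\vx\|/\sqrt r$. The vector $\Q_\delta(\vx)$ is obtained by rounding each coordinate independently to one of its two neighbors in $s\mathbb Z$, with the probabilities that preserve its mean. Set $\Q_\delta(0)=0$. The error $\ve=\Q_\delta(\vx)-\vx$ satisfies
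\begin{equation}\label{eq:q}
\E[\ve\mid\vx]=0,\qquad \|\ve\|\le\delta\|\vx\|,\qquad \E[\ve\ve^\top\mid\vx]\preceq\frac{\delta^2\|\vx\|^2}{r}\,\id .
\end{equation}
The integer vector $\Q_\delta(\vx)/s$ has norm at most $4\sqrt r/\delta$, so its entries have mean absolute value at most $4/\delta$. An Elias code stores an integer $m$ in $O(\log(2+|m|))$ bits. By concavity, $\Q_\delta(\vx)$ always fits in $O(r\log(2/\delta))$ bits plus the exponent of $s$. This is essentially the encoding of QSGD \cite{qsgd}.

We measure a random vector by its strong or its weak second moment,
\[
\|\vx\|_{\mathrm s}=(\Tr\E\,\vx\vx^\top)^{1/2},\qquad \nw{\vx}=\|\E\,\vx\vx^\top\|^{1/2}.
\]
A statement about $\ns{\cdot}$ is asserted for each of these two norms. The strong norm controls the error, and the weak norm controls progress from a random start. Inputs to subroutines may be random with finite second moments, and subroutines do not modify them. Noise is \emph{centered} if it has mean zero given everything that precedes the call or step producing it.

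\section{Main Results}\label{sec:main}

\subsection{Lower Bound}

The benchmark for memory is a standard covering bound, which holds for any number format and any sample size.

\begin{lemma}\label{lem:lb}
Let $d\ge2$. An algorithm that achieves $\err(\vw)\le\epsilon$ with probability at least $1/2$ for every distribution satisfying Assumption~\ref{ass} with $\lambda_1\le L$ uses at least $\frac{d-1}{2}\log_2(1/\epsilon)-1$ bits.
\end{lemma}

\subsection{Quantized Nested Elimination}\label{sec:alg}

We reduce PCA to linear systems by shift-and-invert \cite{garber}. Let $\bH$ be either $\bSig$ or $\lambda\id-\bSig$, and suppose $\mu\id\preceq\bH\preceq\Lambda\id$ for known powers of two $\mu\le\Lambda\le8$. Given a stored vector $\vb$, we want to approximate
\[
\vx^*=\mu\bH^{-1}\vb .
\]
Put $h=\lceil\beta^{-1}\log_2(2\Lambda/\mu)\rceil$. The solver has $O(h)$ levels. Each level works in dimension $O(k)$, with $k$ about $d/h$, and has condition number $O(2^\beta)$.

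\textbf{The chain.} Level $j$ consists of a pseudorandom matrix $\bG_j$ with $d$ rows and at most $k'=O(k)$ columns, a number $\omega_j\ge0$, and a scale $\rho_j$. Starting from $\bH_0=\bH$, define the Schur complements
\begin{equation}\label{eq:chain}
\bK_j=\bG_j^\top\bH_{j-1}\bG_j+\omega_j\id,\qquad
\bH_j=\bH_{j-1}-\bH_{j-1}\bG_j\bK_j^{-1}\bG_j^\top\bH_{j-1}.
\end{equation}
The scales are powers of two, with $\rho_0\in[h\Lambda,2h\Lambda)$ and $1\le\rho_{j-1}/\rho_j\le2^\beta$. Only the seeds of the $\bG_j$ and the numbers $\omega_j,\rho_j$ are stored.

\textbf{Queries.} A \emph{block} is $\id_d$, a set of consecutive columns of $\id_d$, or one of the $\bG_j$. A \emph{query} is a formal sum $\vz=\sum_i\bF_i\vc_i$ with fixed blocks $\bF_i$ and stored vectors $\vc_i$. One term may instead be $\id_d(-\vx^*)$, which is represented by $\vb$. The \emph{size} of the query is $|\vz|=\sum_i\ns{\vc_i}$, including $\ns{\vx^*}$ if that term is present. The sum itself is never stored.

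The routine $\Oracle_j(\vz,\bF)$ estimates $\bF^\top\bH_j\vz$ for a block $\bF$ with at most $k'$ columns. For $j=0$ it averages samples (Appendix~\ref{app:oracle}). For $j\ge1$ it uses the identity
\begin{equation}\label{eq:cstar}
\bH_j\vz=\bH_{j-1}(\vz+\bG_j\vc^*),\qquad \vc^*=-\bK_j^{-1}\bG_j^\top\bH_{j-1}\vz .
\end{equation}
Algorithm~\ref{alg} estimates $\vc^*$ by averaged stochastic gradient descent \cite{pj}, and removes the bias by random truncation of a series \cite{rg,asi}.

\begin{algorithm}[h]
\caption{Level $j\ge1$ of quantized nested elimination}\label{alg}
\begin{algorithmic}[1]
\Require A large constant power of two $a$. Put $T=\rho_{j-1}/\rho_j$, $N=a^2T^2$, $\eta=1/(aT^2\rho_j)$, $\delta_j=1/(8aN)$. Returned values are kept as running sums, rounded by $\Q_{\delta_j}$ after each addition.
\Procedure{$\Descend_j$}{$\vz,\vc_0$}
\For{$t=0$ to $N-1$}
\State $\vc_{t+1}\gets\Q_{\delta_j}\big(\vc_t-\eta\,[\Oracle_{j-1}(\vz+\bG_j\vc_t,\bG_j)+\omega_j\vc_t]\big)$
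\EndFor
\State \Return $\frac1N\sum_{t<N}\vc_t$
\EndProcedure
\Procedure{$\Correct_j$}{$\vz$}
\State $\vy_0\gets\Descend_j(\vz,0)$,\quad $i\gets0$
\While{a fair coin shows heads}
\State $\vy_{i+1}\gets\Descend_j(0,\vy_i)$,\quad $i\gets i+1$
\EndWhile
\State \Return $\vy_0+2\vy_1+\dots+2^i\vy_i$
\EndProcedure
\Procedure{$\Oracle_j$}{$\vz,\bF$}
\State $\hat\vc\gets\Correct_j(\vz)$
\State \Return the average of $N$ calls to $\Oracle_{j-1}(\vz+\bG_j\hat\vc,\bF)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

We first state the result for linear systems. Below, $C$ is an absolute constant.

\begin{theorem}[Linear systems]\label{thm:solver}
Let Assumption~\ref{ass} hold and let $\bH,\mu,\Lambda$ be as above. Let $\tau,\zeta,\delta\in(0,1/2]$, let $\ell\ge\log_2(16d/(\mu\tau\zeta\delta))$ and $1\le\beta\le\ell$ be integers, and suppose $\lambda$ has $O(\ell)$ binary digits. Put
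\[
n_*=\ell^{C}\Big(\frac\Lambda\mu\Big)^{C/\beta}\,\frac{\V+\Lambda^2}{\mu^2}.
\]
There is a one-pass algorithm with a setup phase that succeeds with probability at least $1-\zeta$. Each successful setup determines a symmetric matrix $\bB$ with the following property. On any stored vector $\vb$, with $\vx^*=\mu\bH^{-1}\vb$, the algorithm returns $\Q_\delta(\bB\vb+\vxi)$, where $\vxi$ is centered and
\[
\|\bB\vb-\vx^*\|\le\tau\|\vx^*\|,\qquad \ns{\vxi}\le\sqrt\tau\,\ns{\vx^*}.
\]
In expectation, the setup reads at most $n_*/\zeta$ samples and each call at most $n_*/\tau$. On streams of length $2^{O(\ell)}$, the algorithm uses $O((\beta+\log(1/\delta))d+\ell^3)$ bits besides $\vb$.
\end{theorem}

In particular, a constant number of bits per coordinate gives constant relative error in the solution, whatever the condition number.

\begin{theorem}[Streaming PCA]\label{thm:pca}
Let Assumption~\ref{ass} hold, let $\beta\ge1$ be an integer, and put $\ell=\lceil\log_2(2d/(\Delta\epsilon))\rceil$. There is a one-pass algorithm that uses
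\[
O\big((\beta+\log(1/\epsilon))\,d+\ell^3\big)\ \text{ bits}
\qquad\text{and at most}\qquad
\ell^{C}\,\kappa^{C/\beta}\,\frac{\V+L^2}{\Delta^2\epsilon}\ \text{ samples,}
\]
and with probability at least $0.9$ returns $\vw\ne0$ with $\err(\vw)\le\epsilon$.
\end{theorem}

Taking $\beta=\lceil C/\gamma\rceil$ and applying Lemma~\ref{lem:lb} gives the following.

\begin{corollary}\label{cor:main}
Fix $\gamma>0$ and suppose $d\ge\ell^3$. The memory needed to reach error $\epsilon$ with probability $0.9$ from $\ell^C\kappa^\gamma(\V+L^2)/(\Delta^2\epsilon)$ samples is $\Theta_\gamma(d\log(1/\epsilon))$ bits.
\end{corollary}

\begin{remark}[An example]
Let $\bX=\bSig^{1/2}\vg$, where $\vg$ is uniform on the sphere of radius $\sqrt d$, $\lambda_1=1/d$, and $\lambda_2=(1-1/\kappa)\lambda_1$. The other eigenvalues are arbitrary. Here we may take $\V=L=1/d$, and the guarantee for full-precision Oja is $\tilde O(d\kappa^2/\epsilon)$ samples. Corollary~\ref{cor:main} gives $\tilde O(d\kappa^{2+\gamma}/\epsilon)$ samples with $O_\gamma(\log(1/\epsilon))$ bits per coordinate, even when $\kappa$ is a large power of $d$.
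\end{remark}

\begin{remark}[Sample size and precision]
The sample bound is within $\kappa^{C/\beta}$ and logarithms of the optimal rate when $\V\gtrsim L^2$, as in the example. For nearly noiseless streams the $L^2$ term is an additional loss. Also, ``bits per coordinate'' means total bits divided by $d$. A small, changing set of coordinates is held in $O(\ell)$-bit accumulators, and these are included in the total.
\end{remark}

\section{Proof Techniques}\label{sec:tech}

Resolving all scales from $\Lambda$ down to $\mu$ takes about $h\beta$ bits. A conventional iteration keeps that many bits for each of $d$ coordinates. In our solver each range of $\beta$ scales is handled by only $O(d/h)$ coordinates, so the total is $O(\beta d)$ bits. Two things must be shown: errors do not build up through the levels, and few levels suffice.

Let $D\ge4$ be an absolute constant, fixed in Appendix~\ref{app:chain} together with $k$ and $k'$.

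\begin{definition}
A block $\bF$ is \emph{$j$-admissible} if $\|\bF\|^2\le Dh$ and $\|\bF^\top\bH_i\bF\|\le D\rho_i$ for $0\le i\le j$. A query has \emph{order $j$} if all its blocks are $j$-admissible. A chain is \emph{valid} if $0\preceq\bH_j\preceq2\rho_j\id$ for all $j\ge0$, and for each $j\ge1$ the block $\bG_j$ is $(j-1)$-admissible and the level has one of two types:
\begin{itemize}
\item a \emph{ridge level}, with $\omega_j=\rho_j$;
\item a \emph{pivot level}, with $\omega_j=0$, $\rho_j=\rho_{j-1}$ and $\bK_j\succeq\rho_j\id$.
\end{itemize}
\end{definition}

In a valid chain, $\id_d$ and its sets of columns are admissible at every level.

\begin{proposition}\label{prop:oracle}
Fix a valid chain with $O(h)$ levels, a query $\vz$ of order $j$, and a $j$-admissible block $\bF$ with at most $k'$ columns.
\begin{enumerate}
\item[(i)] $\Oracle_j(\vz,\bF)=\bF^\top\bH_j\vz+\vxi$, where $\vxi$ is centered and $\ns{\vxi}\le\rho_j|\vz|$.
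\item[(ii)] For $j\ge1$, $\hat\vc=\Correct_j(\vz)$ has conditional mean $\vc^*$, and $\ns{\hat\vc}\le D|\vz|$.
\end{enumerate}
Each routine reads $O\big(\ell(1+\V/\Lambda^2)(3a^2)^j(\rho_0/\rho_j)^2\big)$ samples in expectation. Besides its input and the seeds, it uses $O((j+1)(k\beta+\ell)+\ell^2)$ bits.
\end{proposition}

The rounding errors of an early level are far larger than the final scale $\mu$. They are harmless because every routine is \emph{exactly} unbiased, so later levels average them away. Reducing noise by a factor $T$ takes $T^2$ calls, but the sampling noise already forces that many. The only loss is a constant factor per level, and $2^{O(h)}$ is the overhead $(\Lambda/\mu)^{O(1/\beta)}$.

\begin{proposition}\label{prop:chain}
In the setting of Theorem~\ref{thm:solver}, and within its bounds on memory and setup samples, one can construct a chain with $J\le12h$ levels which, with probability at least $1-\zeta$, is valid and has $\rho_J=\mu/8$.
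\end{proposition}

The construction uses both types of level. If only $O(k)$ directions of $\bH_j$ matter at a lower scale, a ridge level pushes them down to that scale, but it does not remove them. If many directions have collected at the current scale, a random $k$-column block has a well-conditioned $\bK_j$, and a pivot level lowers the rank by $k$. Each round therefore divides the scale by $2^\beta$ or lowers the rank by $k$. Either can happen only $O(h)$ times.

At the end $\|\bH^{-1}\bH_J\|\le1/4$. One sweep through the levels then contracts the expected error of a candidate solution, which gives Theorem~\ref{thm:solver}. Theorem~\ref{thm:pca} follows by running the power method on $\mu(\lambda\id-\bSig)^{-1}$. Its random start has overlap only $d^{-1/2}$ with the top eigenvector, while each rounding has constant relative size. The overlap survives because \eqref{eq:q} spreads the rounding noise evenly over all directions.

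\section{Conclusion}

Streaming PCA can be done in memory proportional to the size of its answer, at the price of logarithmic factors and an arbitrarily small power of $\kappa$ in the sample bound. The $\log(1/\Delta)$ bits per coordinate in earlier guarantees are thus not inherent in the problem. Our constants are large, and we do not claim that the algorithm is practical. It remains open whether the factor $\kappa^{O(1/\beta)}$ is necessary, and whether the result extends to several principal components.

\newpage
\appendix

Appendix~\ref{app:util} collects utility results, and Appendix~\ref{app:lb} proves the lower bound. Appendix~\ref{app:props} proves the two propositions, and Appendix~\ref{app:thms} the two theorems. Appendix~\ref{app:related} discusses related work.

\section{Utility Results}\label{app:util}

\textbf{Exponents and counters.} On arrival, the entries of each sample on and above the diagonal are rounded independently and without bias to multiples of $2^{-p}$, where $p=O(\ell)$ and $d4^{-p}\le\Lambda^2$. The symmetric matrix so obtained has mean $\bSig$ and variance parameter at most $\V'=\V+\Lambda^2$.

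Apart from random initial vectors, every vector we store comes from stored vectors and a rounded sample by a linear operation with dyadic coefficients, followed by $\Q$. On a stream of length $2^{O(\ell)}$ there are $2^{O(\ell)}$ such operations. Each enlarges the range of binary positions in use by at most $2^{O(\ell)}$. Hence every exponent and counter fits in $O(\ell)$ bits. We assume the same of the exponent of the input $\vb$.

\begin{lemma}\label{lem:norms}
The following hold.
\begin{enumerate}
\item[(a)] $\ns{\cdot}$ is a norm, and $\ns{\bM\vx}\le\|\bM\|\ns{\vx}$ for fixed $\bM$. Multiplying by an indicator or subtracting a conditional mean does not increase it.
\item[(b)] For martingale differences, $\ns{\sum_i\vxi_i}^2\le\sum_i\ns{\vxi_i}^2$.
\item[(c)] $\ns{\Q_\delta(\vx)-\vx}\le\delta\ns{\vx}$. For a fresh rounded sample $\bA$, $\ns{(\bA-\bSig)\vx}\le\sqrt{\V'}\ns{\vx}$.
\item[(d)] Suppose $\ns{\vy_i}\le m$ for $i\le N$, and $N\delta\le1/2$. Computing $\sum_i\vy_i/N$ as a running sum rounded by $\Q_\delta$ adds a centered error of norm at most $2m\delta\sqrt N$.
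\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\|\vx\|_{\mathrm s}^2=\E\|\vx\|^2$ and $\nw{\vx}^2=\sup_{\|\vu\|=1}\E\langle\vu,\vx\rangle^2$. In (b), the second moment matrices add. The first claim of (c) follows from \eqref{eq:q} and $\E\|\vx\|^2\le r\nw{\vx}^2$. For the second, put $\bM=\E\,\vx\vx^\top$. Then $\E(\bA-\bSig)\bM(\bA-\bSig)$ has trace at most $\V'\Tr\bM$ and norm at most $\V'\|\bM\|$. In (d), every argument of $\Q_\delta$ has norm at most $(1+\delta)^Nm\le2m$, so (b) and (c) apply.
\end{proof}

The next lemma averages many vectors without a long accumulator for every coordinate. Reusing workspace across groups of coordinates also appears in \cite{wwd}.

\begin{lemma}[Averaging]\label{lem:avg}
Suppose a routine ends with a vector $\vy\in\R^r$, computable from its final state and last sample, whose mean given the input is $\bar\vy$. Let $R\le2^{O(\ell)}$ be a power of two. Using at most $\ell R$ runs and $O(r\log(2/\delta)+\ell^2)$ further bits, one can compute $\Q_\delta(\bar\vy+\vxi)$, where $\vxi$ is centered and $\ns{\vxi}\le2\ns{\vy}/\sqrt R$.
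\end{lemma}
\begin{proof}
Split the coordinates into at most $\ell$ groups of size at most $\lceil r/\ell\rceil$. For each group $g$ in turn, average $\vy_g$ over $R$ fresh runs, in a running sum rounded by $\Q_{1/(2R)}$. This accumulator has $O(r+\ell)$ bits. By Lemma~\ref{lem:norms}, its final value is $\va_g=\bar\vy_g+\vxi_g$, with $\vxi_g$ centered and $\ns{\vxi_g}\le2\ns{\vy_g}/\sqrt R$. Different groups are conditionally independent, so $\E\,\vxi\vxi^\top$ is block diagonal. Summing over groups for the strong norm, and maximizing for the weak norm, bounds $\ns{\vxi}$.

It remains to store the finished groups. Record each $\|\va_g\|^2$ exactly, in $O(\ell)$ bits. Keep all finished coordinates on the grid that $\Q_\delta$ assigns to the vector consisting of the finished $\va_g$ padded with zeros. This takes $O(r\log(2/\delta))$ bits. The grid can only get coarser, and when it does we round the stored values again. Dyadic grids are nested, so successive unbiased roundings have the same law as one rounding to the last grid. Given $\va$, the result is therefore distributed as $\Q_\delta(\va)$.
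\end{proof}

Let $q=\Theta(\ell)$ be even, with a large enough implied constant. A \emph{random block of width $r$}, where $r\ge q$ is a power of four, is a $d\times r$ matrix of $2q$-wise independent uniform signs divided by $\sqrt r$. The usual polynomial construction generates it from a seed of $O(q\log(dr))$ bits.

\begin{lemma}\label{lem:block}
There is an absolute $C_1\ge1$ such that, for a fixed $\bM\succeq0$ and a random block $\bG$ of width $r$, each of the following fails with probability at most $(d+r)4^{-q}$.
\begin{enumerate}
\item[(a)] $\big\|\bG^\top\bM\bG-\frac{\Tr\bM}{r}\id\big\|\le\frac{\Tr\bM}{2r}+C_1\|\bM\|$.
\item[(b)] $\|\bM^{1/2}(\bG\bG^\top-\id)\bM^{1/2}\|\le C_1\sqrt{(\Tr\bM+q)/r}$, provided $\|\bM\|\le1$ and $\Tr\bM+q\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bZ$ be the symmetric matrix inside the norm. First suppose the signs are independent, and put $m=(\E\|\bZ\|^q)^{1/q}$.

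For (a) and a unit vector $\vu$, the vector $\vg=\sqrt r\,\bG\vu$ has independent, centered, unit-variance, $O(1)$-subgaussian entries. The Hanson--Wright inequality \cite{rv} gives $|\vg^\top\bM\vg-\Tr\bM|\lesssim\|\bM\|_F\sqrt t+\|\bM\|t$ with probability at least $1-2e^{-t}$. Take a union bound over a $1/4$-net of size $9^r$ and integrate the tail. Since $q\le r$,
\[
m\lesssim\|\bM\|_F/\sqrt r+\|\bM\|\le\sqrt{\|\bM\|\Tr\bM/r}+\|\bM\| .
\]
In (b), $\bZ$ is the error of a sample covariance of $r$ subgaussian vectors with covariance $\bM$. By \cite[Theorem 9]{kl}, for $t\ge1$ we have $\|\bZ\|\lesssim\sqrt{(\Tr\bM+t)/r}+(\Tr\bM+t)/r$ with probability at least $1-e^{-t}$. Thus $m\lesssim\sqrt{(\Tr\bM+q)/r}$.

In both cases $\Tr\bZ^q$ is a polynomial of degree at most $2q$ in the signs, so $2q$-wise independence leaves its mean unchanged. Hence
\[
\Prob(\|\bZ\|>4m)\le\E\Tr\bZ^q/(4m)^q\le(d+r)4^{-q}.
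\]
The AM--GM inequality puts (a) in the stated form.
\end{proof}

\section{Lower Bound}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:lb}]
Let $\vv$ be uniform on the unit sphere and let every sample equal $L\vv\vv^\top$. For a fixed $\vw$, $\err(\vw)=\sin^2(\vw,\vv)$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Its density relative to $\mathrm{Beta}(\frac{d-1}2,1)$ is increasing, so $\Prob(\err(\vw)\le\epsilon)\le\epsilon^{(d-1)/2}$. Summing over the $2^S$ final states, the success probability is at most $2^S\epsilon^{(d-1)/2}$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:tech}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

A level may have condition number of order $2^\beta$. The next lemma shows that it still amplifies admissible inputs by only a constant.

\begin{lemma}\label{lem:mult}
In a valid chain, let $\bF$ be $j$-admissible and let $\vz$ have order $j$. Then $\ns{\bF^\top\bH_j\vz}\le D\rho_j|\vz|$. For $j\ge1$,
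\[
\rho_j\id\preceq\bK_j\preceq2D\rho_{j-1}\id,\qquad \|\bK_j^{-1}\bG_j^\top\bH_{j-1}\bF\|\le\sqrt D .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\|\bH_j^{1/2}\bF'\|^2\le D\rho_j$ for each $j$-admissible $\bF'$. The bounds on $\bK_j$ are immediate from the definition.

Put $\bY=\bH_{j-1}^{1/2}\bG_j$. At a pivot level, $\|\bK_j^{-1}\bY^\top\|^2=\|\bK_j^{-1}\|\le1/\rho_j$ and $\|\bH_{j-1}^{1/2}\bF\|^2\le D\rho_j$, which gives the last claim. At a ridge level, put $\bW=\bY\bY^\top+\rho_j\id$. Then $\bK_j^{-1}\bY^\top=\bY^\top\bW^{-1}$ and
\begin{equation}\label{eq:ridge}
\bH_j=\rho_j\,\bH_{j-1}^{1/2}\bW^{-1}\bH_{j-1}^{1/2}.
\end{equation}
Since $\bY\bY^\top\preceq\bW$, we get $\|\bY^\top\bW^{-1}\bH_{j-1}^{1/2}\bF\|^2\le\|\bF^\top\bH_j\bF\|/\rho_j\le D$.
\end{proof}

We prove the proposition by induction on $j$, for all joint laws of the coefficients of the query. Implied constants in the error bounds may depend on $D$, but not on $a$.

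\textbf{Level zero.} Let $\vw$ be the sum of the terms of $\vz$ other than $-\vx^*$. From one sample $\bA$, form $\hat\bH=\bA$ or $\lambda\id-\bA$ according to the choice of $\bH$. Put $\vy=\bF^\top(\hat\bH\vw-\mu\vb)$, omitting $\mu\vb$ if $\vz$ has no term $-\vx^*$. Since $\bH\vx^*=\mu\vb$, the conditional mean of $\vy$ is $\bF^\top\bH\vz$. By Lemmas~\ref{lem:norms}(c) and~\ref{lem:mult},
\[
\ns{\vy}\le D\rho_0|\vz|+Dh\sqrt{\V'}\,|\vz|\lesssim(1+\sqrt\V/\Lambda)\rho_0|\vz| .
\]
Define $\Oracle_0$ by Lemma~\ref{lem:avg}, with $R=O(1+\V/\Lambda^2)$ large enough that the averaging noise is at most $\rho_0|\vz|/2$, and with rounding parameter $1/(2D+1)$. The rounding adds at most $\rho_0|\vz|/2$. This proves (i) and the resource bounds for $j=0$.

\textbf{Descend.} Let $j\ge1$, and drop the index $j$ from $\bG,\bK,\rho$. Take $a\ge\max(32,2D)$, so that
\[
\|\bK\|\le aT\rho,\qquad 0\preceq\id-\eta\bK\preceq\Big(1-\frac1{aT^2}\Big)\id .
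\]
By Lemma~\ref{lem:mult}, $\ns{\vc^*}\le\sqrt D|\vz|$. The query $\vz+\bG\vc_t$ has order $j-1$, and
\[
\bG^\top\bH_{j-1}(\vz+\bG\vc_t)+\omega_j\vc_t=\bK(\vc_t-\vc^*).
\]
By the inductive hypothesis,
\begin{equation}\label{eq:rec}
\vc_{t+1}-\vc^*=(\id-\eta\bK)(\vc_t-\vc^*)+\vnu_t
\end{equation}
with $\vnu_t$ centered. Put $M=|\vz|+\ns{\vc^*}+\ns{\vc_0}$. We claim that for all $t$,
\begin{equation}\label{eq:stable}
\ns{\vc_t-\vc^*}\le2M,\qquad \ns{\vnu_t}\le\frac{4M}{aT}.
\end{equation}
The first bound holds at $t=0$. If it holds at $t$, the query has size at most $3M$, so the oracle contributes at most $\eta T\rho\cdot3M=3M/(aT)$ to $\vnu_t$. The argument of $\Q_{\delta_j}$ then has norm at most $4M$, so rounding contributes at most $4M\delta_j\le M/(aT)$. This is the second bound at $t$. Unrolling \eqref{eq:rec} and using Lemma~\ref{lem:norms}(b),
\[
\ns{\vc_{t+1}-\vc^*}\le M+\frac{4M}{aT}\sqrt{aT^2}\le2M,
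\]
which completes the induction for \eqref{eq:stable}.

Let $\bar\vc=\frac1N\sum_{t<N}\vc_t$. Summing \eqref{eq:rec}, and using $1/(N\eta)=\rho/a$ and $\sqrt N=aT$, gives
\[
\ns{\bK(\bar\vc-\vc^*)}=\frac\rho a\,\Big\|\vc_0-\vc_N+\sum_{t<N}\vnu_t\Big\|_\star\le\frac{7\rho M}{a}.
\]
By Lemma~\ref{lem:norms}(d), the returned vector $\tilde\vc$ differs from $\bar\vc$ by a centered error of norm at most $6M\delta_jaT$. Multiplied by $\bK$, this is at most $\rho M/a$. Therefore
\begin{equation}\label{eq:descend}
\ns{\bK(\tilde\vc-\vc^*)}\le\frac{8\rho M}{a},\qquad
\E[\tilde\vc-\vc^*\mid\text{input}]=\bS(\vc_0-\vc^*),
\end{equation}
where $\bS=\frac1N\sum_{t<N}(\id-\eta\bK)^t$ has norm at most $1/(N\eta\rho)=1/a$.

\textbf{Correct.} Define $\vy_i$ for all $i\ge0$, independently of the fair coins. By \eqref{eq:descend}, $\vy_0$ has conditional mean $(\id-\bS)\vc^*$, and $\ns{\bK(\vy_0-\vc^*)}\lesssim\rho|\vz|/a$. Since $\bK\succeq\rho\id$, also $\ns{\vy_0}\lesssim|\vz|$.

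For the empty query, the target of $\Descend_j$ is zero. So \eqref{eq:descend} shows that $\vy_{i+1}$ has conditional mean $\bS\vy_i$ and that $\ns{\bK\vy_{i+1}}\le8\rho\ns{\vy_i}/a$. Hence
\[
\rho\ns{\vy_i}\le\ns{\bK\vy_i}\lesssim(8/a)^i\rho|\vz|\qquad(i\ge1).
\]
The term $2^i\vy_i$ is included with probability $2^{-i}$, and these terms are summable in norm. Before rounding, the output therefore has conditional mean $\sum_{i\ge0}\bS^i(\id-\bS)\vc^*=\vc^*$.

The $i$th rounding of the running sum is centered and has norm $O(\delta_j(1+\delta_j)^i|\vz|)$. It takes place on an independent event of probability $2^{-i}$, which multiplies its norm by $2^{-i/2}$. These errors total $O(\delta_j|\vz|)$, and $\delta_j\|\bK\|\le\rho/a$. Thus $\hat\vc$ has conditional mean $\vc^*$, and
\begin{equation}\label{eq:correct}
\ns{\bK(\hat\vc-\vc^*)}\lesssim\rho|\vz|\Big(\frac1a+\sum_{i\ge1}(16/a)^i\Big)\lesssim\frac{\rho|\vz|}{a}.
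\end{equation}
It follows that $\ns{\hat\vc}\le(\sqrt D+O(1/a))|\vz|$, which proves (ii) for large $a$.

\textbf{Oracle.} Given $\hat\vc$, each of the last $N$ calls has mean
\[
\bF^\top\bH_{j-1}(\vz+\bG\hat\vc)=\bF^\top\bH_j\vz+(\bF^\top\bH_{j-1}\bG\bK^{-1})\,\bK(\hat\vc-\vc^*),
\]
by \eqref{eq:cstar}. The second term is centered. By Lemma~\ref{lem:mult} and \eqref{eq:correct}, its norm is $O(\rho|\vz|/a)$. Each call, and its noise, has norm $O(T\rho|\vz|)$. So the averaged noise is $O(T\rho|\vz|/\sqrt N)=O(\rho|\vz|/a)$, and by Lemma~\ref{lem:norms}(d) the rounding error obeys the same bound. A large enough absolute constant $a$ gives (i).

\textbf{Resources.} $\Correct_j$ calls $\Descend_j$ twice in expectation. So $\Oracle_j$ makes $3N=3a^2(\rho_{j-1}/\rho_j)^2$ calls to $\Oracle_{j-1}$ in expectation, and the sample bound follows by multiplying over levels. At most one instance of each level is active at a time. It holds $O(1)$ vectors of dimension at most $k'$, with $\log(1/\delta_j)=O(\beta)$. It also holds $O(\ell)$ bits of exponents, counters, and flags saying which of its callers' vectors form the query. \qed

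\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

Let $k$ be the least power of four with $k\ge\max(d/h,q)$. Put
\[
\alpha=4C_1+2,\qquad D=3(\alpha+2)+2C_1,
\]
and let $k'/k$ be the least power of four that is at least $4C_1^2(3\alpha+7)$. We maintain a valid chain satisfying
\begin{equation}\label{eq:inv}
0\preceq\bH_j\preceq2\rho_j\id,\qquad \Tr\bH_j\le2(\alpha+2)k\rho_j .
\end{equation}
This holds for $j=0$, because $\Tr\bH\le d\Lambda\le k\rho_0$. If it holds up to level $j$, a fresh random block of width $k$ or $k'$ is $j$-admissible, by Lemma~\ref{lem:block}(a) applied to $\id,\bH_0,\dots,\bH_j$. We assume for now that all such events occur, and bound the failure probability at the end.

\textbf{Estimating a trace.} Suppose the chain is valid up to level $j$ and satisfies \eqref{eq:inv}. Split $\id_d$ into $m\le h$ blocks $\bF_i$ of at most $k$ columns. Following \cite{hut}, draw $\vg$ uniformly from $\{\pm1\}^d$. Draw $i$ uniformly from $\{1,\dots,m\}$ and put
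\[
y=\frac{m}{k\rho_j}\big\langle\bF_i^\top\vg,\ \Oracle_j(\vg,\bF_i)\big\rangle .
\]
By Proposition~\ref{prop:oracle}, $\E y=\Tr\bH_j/(k\rho_j)=O(1)$ and $\E y^2\lesssim m^2d/k\le h^3$. Apply Lemma~\ref{lem:avg} with $R=O(h^3/\zeta')$ and a small constant rounding parameter. By Chebyshev's inequality, this estimates $\Tr\bH_j/(k\rho_j)$ to within $1$ with probability at least $1-\zeta'$.

\textbf{One round.} Let the chain end at level $j$. Draw a random block $\bG$ of width $k'$. Let $\bH(s)$ be the matrix obtained by appending the ridge level with block $\bG$ and scale $s$. For $s=\rho_j,\rho_j/2,\dots$, estimate $\Tr\bH(s)/(ks)$. Stop at the first $s$ for which the estimate is at least $\alpha+1$, or $s=2^{-\beta}\rho_j$, or $s=\mu/8$, and append that ridge level. If $s=\mu/8$, the construction ends. Otherwise, if the estimate was at least $\alpha+1$, also append a pivot level with a fresh random block of width $k$.

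We check that every ridge level tried satisfies \eqref{eq:inv}. It is then valid, so its trace can be estimated. Put $\bM_s=\bH_j(\bH_j+s\id)^{-1}$. If $\Tr\bM_s\le3(\alpha+2)k$, then Lemma~\ref{lem:block}(b) and the choice of $k'$ give
\[
\tfrac12(\bH_j+s\id)\preceq\bH_j^{1/2}\bG\bG^\top\bH_j^{1/2}+s\id\preceq\tfrac32(\bH_j+s\id).
\]
By \eqref{eq:ridge}, this implies
\begin{equation}\label{eq:sandwich}
\tfrac23\,s\,\bM_s\preceq\bH(s)\preceq2s\,\bM_s\preceq2s\,\id .
\end{equation}
For $s=\rho_j$, both $\Tr\bM_s$ and $\Tr\bH(s)/s$ are at most $\Tr\bH_j/\rho_j\le2(\alpha+2)k$, as required. A smaller $s$ is tried only if $2s$ was passed over, and then $\Tr\bH(2s)\le2(\alpha+2)ks$. By \eqref{eq:sandwich} at $2s$,
\[
\Tr\bM_s\le2\Tr\bM_{2s}\le\frac{3\Tr\bH(2s)}{2s}\le3(\alpha+2)k .
\]
So \eqref{eq:sandwich} holds at $s$. Also $\bH(s)\preceq\bH(2s)$ by \eqref{eq:chain}, which gives the trace bound in \eqref{eq:inv}.

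If a pivot level with block $\bG'$ is appended, then $\Tr\bH(s)\ge\alpha ks$. By Lemma~\ref{lem:block}(a),
\[
\bG'^\top\bH(s)\bG'\succeq(\alpha/2-2C_1)\,s\,\id=s\,\id .
\]
The new matrix is $\bH(s)^{1/2}(\id-\boldsymbol\Pi)\bH(s)^{1/2}$, where $\boldsymbol\Pi$ projects onto the $k$-dimensional range of $\bH(s)^{1/2}\bG'$. So this level is valid, preserves \eqref{eq:inv}, and lowers the rank by $k$.

\textbf{Counting.} No level raises the rank, so at most $d/k\le h$ rounds contain a pivot. Every other round but the last divides the scale by $2^\beta$. There are at most $\beta^{-1}\log_2(16h\Lambda/\mu)\le4h$ of these. Thus $6h$ rounds suffice. We declare failure if more are needed, so $J\le12h$ always.

Since $h\beta=O(\ell)$, we use $O(\ell)$ trace estimates and $O(\ell^2)$ events from Lemma~\ref{lem:block}. Each event concerns a matrix determined before the block is drawn. With $\zeta'$ a small multiple of $\zeta/\ell$ and $q$ a large multiple of $\ell$, all of them hold with probability at least $1-\zeta$.

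The seeds take $O(h\ell^2)=O(\ell^3)$ bits and $\vg$ takes $d$ bits. The oracles take $O(hk\beta+\ell^2)=O(\beta d+\ell^2)$ bits. One oracle call at any level reads in expectation
\begin{equation}\label{eq:cost}
O\Big(\ell\Big(1+\frac\V{\Lambda^2}\Big)(3a^2)^{12h}\Big(\frac{h\Lambda}\mu\Big)^2\Big)
\le\ell^{O(1)}\Big(\frac\Lambda\mu\Big)^{O(1/\beta)}\frac{\V+\Lambda^2}{\mu^2}
\end{equation}
samples, and the setup makes $\ell^{O(1)}/\zeta$ such calls. These resource bounds depend only on the scales and the number of levels, so they hold even if the chain is not valid. \qed

\section{Proofs of Theorems~\ref{thm:solver} and~\ref{thm:pca}}\label{app:thms}

\subsection{Proof of Theorem~\ref{thm:solver}}

The setup is Proposition~\ref{prop:chain}. Condition on a successful outcome.

\textbf{One sweep.} Given a stored $\vx$, start from the query $\vz_J=\vx-\vx^*$, of order $J$ and size $\ns{\vx}+\ns{\vx^*}$. For $j=J,\dots,1$, compute and keep $\hat\vc_j=\Correct_j(\vz_j)$, and put $\vz_{j-1}=\vz_j+\bG_j\hat\vc_j$. The final state determines the vector
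\[
\vy=\vx+\sum_j\bG_j\hat\vc_j=\vx^*+\vz_0 .
\]
By Proposition~\ref{prop:oracle}(ii), $|\vz_{j-1}|\le(1+D)|\vz_j|$. So $\ns{\vy}\le2^{O(h)}(\ns{\vx}+\ns{\vx^*})$.

The conditional mean of $\vz_{j-1}$ is $\bPhi_j\vz_j$, where $\bPhi_j=\id-\bG_j\bK_j^{-1}\bG_j^\top\bH_{j-1}$. Since $\bH_{j-1}\bPhi_j=\bH_j$,
\[
\bPhi:=\bPhi_1\cdots\bPhi_J=\bH^{-1}\bH_J,\qquad \|\bPhi\|\le2\rho_J/\mu=1/4 .
\]
Thus $\vy$ has conditional mean $\vx^*+\bPhi(\vx-\vx^*)$.

\textbf{Iterating.} Lemma~\ref{lem:avg} with $R=2^{O(h)}$ turns the sweep into a map
\[
\vx\mapsto\vx'=\Q_{1/8}\big(\vx^*+\bPhi(\vx-\vx^*)+\vxi'\big),\qquad \ns{\vxi'}\le\tfrac18(\ns{\vx}+\ns{\vx^*}),
\]
with $\vxi'$ centered. If $\ns{\vx}\le3\ns{\vx^*}$, then $\ns{\vx'}\le\frac98(1+1+\frac12)\ns{\vx^*}\le3\ns{\vx^*}$. Start from $\vx=0$ and apply the map $t=\lceil\log_4(1/\tau)\rceil$ times. The result has norm at most $3\ns{\vx^*}$ and conditional mean
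\[
(\id-\bPhi^t)\vx^*=\bB\vb,\qquad \bB:=\mu(\id-\bPhi^t)\bH^{-1}.
\]
The matrix $\bB$ is symmetric because $(\bH^{-1}\bH_J)^t\bH^{-1}$ is, and $\|\bB\vb-\vx^*\|\le\tau\|\vx^*\|$. Applying Lemma~\ref{lem:avg} to this whole routine, with $R\in[36/\tau,72/\tau)$ and rounding parameter $\delta$, gives the stated output.

A call performs $\ell^{O(1)}2^{O(h)}/\tau$ sweeps, so \eqref{eq:cost} gives the sample bound. The vectors $\hat\vc_j$ take $O(\beta d+\ell^2)$ bits together. The iterate and the two uses of Lemma~\ref{lem:avg} take $O(d\log(2/\delta)+\ell^2)$ bits. \qed

\subsection{Proof of Theorem~\ref{thm:pca}}

We may assume $\beta\le\ell$, since $\kappa^{1/\ell}\le2$. Round $L$ up to a power of two. Let $c$ be a small absolute constant, and then $C_2$ a large one. Put
\[
\delta=c\sqrt\epsilon,\qquad \tau=\frac{\delta^2}{C_2\ell^3},\qquad \zeta=\frac1{C_2\ell},\qquad \Lambda=8L .
\]
The algorithm works in stages. Each stage has a shift $\lambda$ and a power of two $\mu\le L$ with
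\begin{equation}\label{eq:shift}
\mu\le\lambda-\lambda_1\le4\mu .
\end{equation}
Initially $\mu=L$ and $\lambda=2L$. Each stage halves $\mu$, and the last stage is the first with $\mu\le\Delta/100$. There are $O(\ell)$ stages.

A stage runs the setup of Theorem~\ref{thm:solver} for $\bH=\lambda\id-\bSig$, with a constant multiple of $\ell$ in place of $\ell$. Put $\bar\bB=\mu\bH^{-1}$ and $\theta=\|\bar\bB\|=\mu/(\lambda-\lambda_1)\in[1/4,1]$. A \emph{run} draws $\vg$ uniformly from the sphere of radius $\sqrt d$ and uses the solver to compute
\[
\vu_0=\Q_\delta(\vg),\qquad \vu_{t+1}=\Q_\delta(\bB\vu_t+\vxi_t).
\]
Let $t_0=O(\ell)$ be the least integer with $2\sqrt d\,(0.91)^{t_0}\le\delta$.

\begin{lemma}\label{lem:growth}
Given \eqref{eq:shift} and a successful setup, with probability at least $0.99$ some $t<t_0$ has $\|\vu_{t+1}\|>0.9\,\theta\|\vu_t\|$.
\end{lemma}
\begin{proof}
Since $\|\bB-\bar\bB\|\le\tau$, the top eigenvalue $\theta'$ of $\bB$ equals $\|\bB\|$ and is within $\tau$ of $\theta$. Let $\va$ be a corresponding unit eigenvector. Let $\sigma$ be the first $t$ at which the stated inequality holds, and let $\ve_t$ be the rounding error in $\vu_{t+1}$. Define $\vy_0=\vu_0$ and
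\[
\vy_{t+1}=(\bB/\theta')\,\vy_t+\mathbf 1\{\sigma\ge t\}\,(\vxi_t+\ve_t)/\theta'^{\,t+1}.
\]
The event $\{\sigma\ge t\}$ is determined by $\vu_0,\dots,\vu_t$, so the added terms are martingale differences. On this event $\vy_t=\vu_t/\theta'^{\,t}$ and $\|\vy_t\|\le2\sqrt d\,(0.91)^t$.

Apply Theorem~\ref{thm:solver} to $\vb=\mathbf 1\{\sigma\ge t\}\vu_t$. Its weak-norm bound shows that the term containing $\vxi_t$ has weak norm $O(\sqrt\tau\,\nw{\vy_t})$. Its strong-norm bound and the last part of \eqref{eq:q} show that the term containing $\ve_t$ has weak norm $O(\delta\,0.91^t)$. Also $\nw{\vu_0-\vg}\le\delta$. By Lemma~\ref{lem:norms}(b),
\[
\nw{\vy_t-(\bB/\theta')^t\vg}^2\lesssim\delta^2+\tau\sum_{i<t}\nw{\vy_i}^2 .
\]
We have $\nw{\vg}=1$ and $\tau t_0\le\delta^2$. For small $c$, induction gives $\nw{\vy_t}\le2$ for $t\le t_0$, and hence $\E\langle\va,\vy_{t_0}-\vg\rangle^2\lesssim\delta^2$. If $\sigma\ge t_0$, then $|\langle\va,\vy_{t_0}\rangle|\le\delta$. Therefore
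\[
\Prob(\sigma\ge t_0)\le\Prob\big(|\langle\va,\vg\rangle|\le2\sqrt\delta\big)+\Prob\big(|\langle\va,\vy_{t_0}-\vg\rangle|>\sqrt\delta\big)\lesssim\sqrt\delta ,
\]
which is at most $0.01$ for small $c$.
\end{proof}

\textbf{Accuracy of the steps.} Given $\vu_t$, Markov's inequality gives $\|\vxi_t\|\le\delta\|\vu_t\|$ with probability at least $1-\tau/\delta^2$. In that case
\begin{equation}\label{eq:acc}
\|\vu_{t+1}-\bar\bB\vu_t\|\le4\delta\|\vu_t\| .
\end{equation}
The algorithm below takes $O(\ell^3)$ steps in all. For large $C_2$, the probability that some setup or some instance of \eqref{eq:acc} fails, while \eqref{eq:shift} still holds, is at most $0.02$. We exclude this event.

\textbf{Updating the shift.} In every stage but the last, perform $\ell$ runs of $t_0$ steps, one after another. Let $\hat\theta$ be the largest ratio $\|\vu_{t+1}\|/\|\vu_t\|$ seen with $\vu_t\ne0$, stored to within $0.001$. By Lemma~\ref{lem:growth} and \eqref{eq:acc}, $0.89\,\theta\le\hat\theta\le1.01\,\theta$ except with probability $100^{-\ell}$. Over all stages, these probabilities sum to less than $0.01$. The algorithm declares failure if $\hat\theta\notin[1/5,2]$.

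Since $\mu/\theta=\lambda-\lambda_1\le4\mu$,
\[
-0.04\,\mu\le\mu/\hat\theta-(\lambda-\lambda_1)\le0.5\,\mu .
\]
Let $\lambda'$ be the multiple of $\mu/4$ nearest to $\lambda-\mu/\hat\theta+3\mu/2$. Then $\mu/2\le\lambda'-\lambda_1\le2\mu$, which is \eqref{eq:shift} for the next stage.

\textbf{The last stage.} Perform one run until the first $t<t_0$ with $\|\vu_{t+1}\|>\|\vu_t\|/5$, and declare failure if there is none. By Lemma~\ref{lem:growth}, such a $t$ exists with probability at least $0.99$. Continue the run and return $\vw=\vu_{t+t_1}$, where $t_1=\lceil\log_2(1/\epsilon)\rceil$.

Put $\phi_i=\|\bar\bB\vu_i\|/\|\vu_i\|$. By \eqref{eq:acc}, $\phi_t\ge1/5-4\delta$. If $\phi_i\ge1/8$, the unit vectors along $\vu_{i+1}$ and $\bar\bB\vu_i$ differ by at most $8\delta/\phi_i\le64\delta$. By Cauchy--Schwarz, $\|\bar\bB^2\vu_i\|/\|\bar\bB\vu_i\|\ge\phi_i$. As $\|\bar\bB\|\le1$, it follows that $\phi_{i+1}\ge\phi_i-64\delta$. Since $\delta t_1\lesssim c$, for small $c$ we have $\phi_i\ge1/8$ and $\|\vu_{i+1}\|\ge\|\vu_i\|/10$ whenever $t\le i<t+t_1$.

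The projector $\bP$ commutes with $\bar\bB$, and $\|\bP\bar\bB\|\le\mu/\Delta\le1/100$. So $p_i=\|\bP\vu_i\|/\|\vu_i\|$ satisfies $p_{i+1}\le p_i/10+40\delta$ on this range. Hence
\[
\sqrt{\err(\vw)}=p_{t+t_1}\le10^{-t_1}+45\delta\le\sqrt\epsilon .
\]

\textbf{Resources.} We have $\mu>\Delta/200$ throughout. There are $O(\ell)$ setups and $O(\ell^3)$ calls, so the expected number of samples is at most $\ell^{O(1)}\kappa^{O(1/\beta)}(\V+L^2)/(\Delta^2\epsilon)$. Halt with failure after $100$ times this many. This adds at most $0.01$ to the failure probability, which remains below $0.1$, and keeps the stream length at $2^{O(\ell)}$. At any time we store one solver, two iterates and $O(1)$ scalars, for a total of $O((\beta+\log(1/\epsilon))d+\ell^3)$ bits. \qed

\section{Related Work}\label{app:related}

\textbf{Streaming PCA and memory.} Block power methods \cite{mcj,hp} and analyses of Oja's algorithm \cite{jain,al,gkty} count memory in real numbers. Controlling both the trace and the operator norm of a second moment matrix, as our two norms do, goes back to \cite{jain}. The closest work is \cite{dkps}, from which we take the question and the use of conditionally unbiased rounding. For Gaussian mean estimation, where there is no condition number, Wu, Wang and Deng \cite{wwd} determine the minimax risk at every bit budget. They show that $O(d)$ bits cost a factor of order $\log d$ in samples, which suggests that some logarithmic overhead in Theorem~\ref{thm:pca} is unavoidable.

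\textbf{Linear systems.} Each $\bH_j$ in \eqref{eq:chain} is the residual of a Nystr\"om-type approximation. Such approximations \cite{ftu}, multilevel sketches \cite{dmy} and recursive preconditioners \cite{st} are established ways to save time. Pan, Qian and Zheng \cite{pqz} use random preprocessing to confine extended precision to one Schur complement, which helps when few singular values are small. Recent linear-space solvers store $O(d)$ words of logarithmic length and reread the matrix \cite{cddr}. Averaged gradient descent \cite{pj}, randomized debiasing \cite{rg}, its use for estimating minimizers \cite{asi}, and shift-and-invert \cite{garber} are also known. What is new here is the alternation of ridge and pivot levels, of total width $O(d)$ for every spectrum, and their exactly unbiased evaluation at a constant loss per level.

\end{document}
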